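# On-line Learning without Convexity

Claude

*Autonomous unpublished manuscript*

*Apprentissage Stochastique sans Convexité*

**Abstract:** Bottou and Le Cun showed that one pass of a stochastic algorithm learns as fast as the exact minimization of the empirical cost, provided that the parameters stay in a convex basin around a nondegenerate minimum. We remove this proviso and determine what its removal costs. For every loss of smoothness $s>1$ on a $d$-dimensional box, a one-pass algorithm returns at each time $t$ a global minimizer of the empirical cost, up to a perturbation with Lipschitz constant $o(t^{-1/2})$. This yields the original formula with the same constant, and also covers degenerate and multiple minima. When $s>d/2$, the work per example can grow arbitrarily slowly, but cannot be bounded. When $s<d/2$, a memory of $t^{d/(2s)-1}$ bits is necessary and, up to logarithmic factors, sufficient.

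**Keywords:** Online learning, Global optimization, Asymptotic efficiency, Memory lower bounds.

## 1 Introduction

Stochastic algorithms owe much of their success to models whose cost functions are not convex. Yet the theory that explains why they make good use of their examples mostly describes a convex neighborhood of a single minimum.

In such a neighborhood, a second order stochastic gradient algorithm that sees each example once is asymptotically as accurate as the minimizer of the training error (Bottou and Le Cun, 2005). Efficient recursive estimators go back to Sakrison (1965), and averaging reaches the same accuracy without a scaling matrix (Ruppert, 1988; Polyak and Juditsky, 1992). Precise finite sample bounds are now available for strongly convex costs (Frostig et al., 2015; Li et al., 2022; Sheshukova et al., 2025; Jiang and Pananjady, 2026). The local theory has been extended to nonsmooth problems (Davis, Drusvyatskiy and Jiang, 2024) and to manifolds of minima (Dereich and Kassing, 2023).

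These results either assume convexity or take the choice of the basin for granted. Fabian (1978) guides the recursion with an auxiliary consistent estimator, which is adequate when one nondegenerate minimum is clearly the best. When several regions are nearly tied, however, the batch solution is selected by the sampling noise of the whole training set. Can an algorithm that has discarded its examples make the same selection?

We show that it can, with no assumption on the shape of the cost. We also show that the resources it needs change abruptly when the smoothness of the loss falls below half the number of parameters.

Sections 2 and 3 describe the algorithm and the results. Formal statements and complete proofs are gathered in the appendix.

## 2 Local Learning and Global Learning

Let $z_1,z_2,\dots$ be independent examples with a common distribution, and let $L(z,\theta)$ be a loss with parameter $\theta\in\Theta=[0,1]^d$. The empirical and expected costs are

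$$C_t(\theta)=\frac1t\sum_{i=1}^tL(z_i,\theta),\qquad C_\infty(\theta)=\mathbf E\,L(z,\theta).\tag{1}$$

We compare two procedures.

- The *batch* procedure keeps all the examples and returns a global minimizer $\theta_t^*$ of $C_t$. We grant it unlimited computation.
- An *on-line* procedure examines $z_t$, updates its memory, discards $z_t$, and returns an estimate $\theta_t$. It does not know how many examples will follow.

Bottou and Le Cun assume that the loss has three continuous derivatives, and that the parameters remain in a region where $C_\infty$ is convex with a single nondegenerate minimum $\theta^*$. Their on-line iterates and the batch solutions then both satisfy

$$\mathbf E|\theta_t-\theta^*|^2=\frac{\mathbf{tr}(\mathcal H^{-1}\mathcal G\mathcal H^{-1})}{t}+o\Big(\frac1t\Big),\tag{2}$$

where $\mathcal H$ is the Hessian of $C_\infty$ and $\mathcal G$ is the covariance of $\nabla L$ at $\theta^*$.

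In general $\theta^*$ is not unique and $\mathcal H$ is not invertible, so we need another way to compare the two procedures. We use the *global slope* (Ambrosio, Gigli and Savaré, 2008) of the empirical cost,

$$S_t(x)=\sup_{\theta\in\Theta,\ \theta\ne x}\frac{\big(C_t(x)-C_t(\theta)\big)_+}{|x-\theta|}.\tag{3}$$

It vanishes exactly at the global minima of $C_t$. It is also the smallest Lipschitz constant of a perturbation of $C_t$ that turns $x$ into a global minimum.

The sampling noise $C_t-C_\infty$ is itself a perturbation, with Lipschitz constant of order $t^{-1/2}$. An estimate with slope $o(t^{-1/2})$ therefore solves the batch problem up to an error that is negligible on the scale of this noise.

## 3 Learning Speed

Our only assumption is that the functions $L(z,\cdot)$ are uniformly bounded in a Hölder norm of order $s>1$. Three bounded derivatives give $s=3$. An *evaluation* computes the loss and its derivatives of order less than $s$ at one point. For $s=3$ these are the value, the gradient and the Hessian.

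### 3.1 On-line algorithm

The algorithm has three parts (section A.3).

- A *table* accumulates the Taylor polynomials of the losses on a coarse grid. It is far too coarse to describe $C_t$, but it captures nearly all of the noise $C_t-C_\infty$.
- What the table misses is essentially the fine detail of $C_\infty$, which fresh examples can supply. A *search* estimates this detail while it visits a tree of boxes in depth-first order. It forgets each box on leaving it.
- A *zoom* repeats the search on shrinking boxes. Small penalties, sized from the observed errors, convert accuracy in value into accuracy in slope.

In a box of side $r$ the detail has amplitude $r^s$. The number of examples needed to estimate it to a given accuracy is therefore proportional to $r^{2s}$. There are $r^{-d}$ such boxes, which explains why $s=d/2$ is critical.

### 3.2 Batch algorithm

The batch solution can behave in several ways. It approaches a unique nondegenerate minimum at speed $t^{-1/2}$. At a degenerate minimum it is usually slower: the speed is $t^{-1/6}$ when $C_\infty$ grows like $|\theta-\theta^*|^4$ and $\mathcal G$ is invertible. When two minima have the same expected cost, it may jump between them forever. The on-line algorithm is not told which situation it faces.

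### 3.3 Convergence speed result

Our main result (theorem 2) states that, uniformly over the losses and the distributions,

$$\mathbf E\,S_t(\theta_t)^2=o\Big(\frac1t\Big).\tag{4}$$

The algorithm performs $\mathcal O(M(t))$ evaluations per example and stores $\mathcal O(M(t)\log^2t)$ bits, where

$$M(t)=\begin{cases}\text{any prescribed nondecreasing function that tends to infinity}&\text{if }s>d/2,\\[2pt] t^{\frac d{2s}-1}(\log t)^{c}\ \text{ for some }c=c(d,s)&\text{if }s\le d/2.\end{cases}\tag{5}$$

Equation (4) has the following consequences (theorem 3).

i) Suppose that $L(z,\theta)-L(z,\theta')$ has positive variance for any two distinct global minima of $C_\infty$. Then $\theta_t-\theta_t^*\to0$ in probability, even if $\theta_t^*$ does not converge.

ii) Suppose that the global minimum is unique and that $\mathcal G$ is invertible. Then $\theta_t-\theta_t^*$ is negligible on the scale of $\theta_t^*-\theta^*$, whatever that scale may be.

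iii) Suppose that the global minimum is unique, interior and nondegenerate. Then (2) holds and $\mathbf E|\theta_t-\theta_t^*|^2=o(1/t)$, whatever the local minima.

### 3.4 Discussion

The resources (5) are close to the least possible (section A.5). A bounded number of evaluations per example cannot achieve (4) on all problems. When $s<d/2$, every algorithm with $o(t^{d/(2s)-1})$ bits of memory fails on some fixed problem, even with unlimited computation. On that problem its excess *expected* cost exceeds that of the batch procedure by an unbounded factor. The threshold is thus a property of learning itself, and does not depend on our use of the slope.

With three derivatives, polylogarithmic memory therefore suffices exactly when $d\le6$. With infinitely smooth losses, such as those of sigmoid networks on bounded data, it suffices in every dimension. When $s>d/2$ the total work can be made $o(t\log\log t)$. This is below the cost that Bottou and Le Cun assign to a superlinear batch algorithm in the convex case.

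The closest global results concern orders of magnitude. Heinrich and Sindambiwe (1999) estimate a parametric integral by a multilevel method, and already meet the threshold $s=d/2$. Our search uses their way of allocating examples. Sharifnassab, Salehkaleybar and Golestani (2021) study Lipschitz nonconvex losses when $t$ machines send $b$ bits each to a server. With one example per machine, they obtain upper and lower bounds of order $(tb)^{-1/d}+t^{-1/2}$ on the excess cost, up to logarithms. This is the counterpart, for $s=1$ and for communication, of our memory exponent. Both methods build an approximation of the entire cost function, which at accuracy $t^{-1/2}$ takes about $t^{d/(2s)}$ numbers. Neither is shown to reproduce the batch solution.

Several other ingredients are borrowed. Polynomial summaries of a stream appear in (Huggins, Adams and Broderick, 2017). Frostig et al. (2015) correct a large batch average with differences computed on fresh examples. Small-memory exploration of nested boxes has been studied for Lipschitz bandits (Zhu and Huang, 2025). Accumulated penalties come from variational principles (Ekeland, 1974; Borwein and Preiss, 1987) and from recursive regularization (Allen-Zhu, 2018). Our memory lower bound is a reduction from a theorem of Shamir (2014).

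The result has limits. Its constants grow at least exponentially with $d$, so the algorithm is not a practical method for large models. Once a convex basin around a nondegenerate minimum is known, the classical algorithms are cheaper, and our lower bounds do not apply. Finally, (4) does not determine the choice between minima whose losses coincide on almost every example.

## 4 Conclusion

A single pass can match batch learning without convexity, without a nondegenerate Hessian and without a good starting point. What it needs is smoothness. Above the threshold $s=d/2$, an arbitrarily slow growth of the work per example is enough. Below it, the algorithm must remember a polynomial amount of information, with exponent $d/(2s)-1$.

## A Mathematical discussion

### A.1 Notation

The letter $c$ denotes positive constants that depend only on $d$ and $s$, and $X\lesssim Y$ means $X\le cY$. We write $\|X\|_p=(\mathbf E|X|^p)^{1/p}$, and use $o_p$ and $\mathcal O_p$ for orders of magnitude in probability.

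The Euclidean norm is $|\cdot|$, and $\operatorname{Lip}f$ is the corresponding Lipschitz constant on $\Theta$. A *box* is a product of closed intervals, possibly reduced to points. We set

$$B(a,r)=\{\theta\in\Theta:|\theta-a|_\infty\le r\}.$$

Nearest points are taken in the norm $|\cdot|_\infty$. Ties are broken by fixed rules.

### A.2 Problem setup

Fix $s>1$, and let $\ell=\lceil s\rceil-1$ and $\alpha=\min(1,s-1)$. Let $\mathcal F_s$ be the set of functions on $\Theta$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant one.

We assume that $L$ is measurable in $z$ and that $L(z,\cdot)\in\mathcal F_s$ for all $z$. Other bounds and other boxes reduce to this case by rescaling. Both $C_t$ and $C_\infty$ then belong to $\mathcal F_s$, and their gradients are $\alpha$-Hölder.

Let $T_af$ be the Taylor polynomial of degree $\ell$ of $f$ at $a$. For $f\in\mathcal F_s$ and every multi-index $\kappa$ of order $|\kappa|\le\ell$, Taylor's formula gives

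$$|\partial^\kappa(f-T_af)(\theta)|\lesssim|\theta-a|^{s-|\kappa|}.\tag{6}$$

We need three standard estimates on the normalized noise $Z_m=\sqrt m\,(C_m-C_\infty)$.

**Lemma 1.** *Let $a\in\Theta$, let $A\subset\Theta$ be finite, and let $0<h\le1$. Then*

a) $\|\operatorname{Lip}Z_m\|_4\lesssim1$,

b) $\big\|\sup_{B(a,h)}|\nabla Z_m-\nabla Z_m(a)|\big\|_2\lesssim h^\alpha$,

c) $\big\|\max_{a\in A}\sup_{B(a,2h)}|\nabla(Z_m-T_aZ_m)|\big\|_2\lesssim h^{s-1}\sqrt{\log(2\#A)}$.

*Proof.* Let $W_1,\dots,W_m$ be independent copies of a centered random function $W$ on a subset of $[-2,2]^d$ that contains the origin. Suppose that $W(0)=0$ and $|W(u)-W(v)|\lesssim|u-v|^\alpha$. By Hoeffding's inequality, $m^{-1/2}\sum_iW_i$ has sub-Gaussian increments for the metric $|u-v|^\alpha$, whose entropy integral is finite. The tail form of Dudley's inequality (Vershynin, 2018, theorem 8.1.6) gives

$$\mathbf P\Big\{\sup_u\Big|m^{-1/2}\sum_iW_i(u)\Big|>c(1+x)\Big\}\le2e^{-x^2}.$$

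Let $f=L(z,\cdot)-C_\infty$ and fix a coordinate $j$. For (b), take $W(u)=h^{-\alpha}\big(\partial_jf(a+hu)-\partial_jf(a)\big)$. For (a), use the same function with $h=1$, together with Hoeffding's inequality at the point $a$.

For (c), take $W(u)=h^{1-s}\partial_j(f-T_af)(a+hu)$ and apply a union bound over $A$. The required Hölder bound follows from the definition of $\mathcal F_s$ when $\ell=1$, and from (6) with $|\kappa|=2$ when $\ell\ge2$. □

### A.3 Minimizing the empirical cost without its examples

This section minimizes $C_m$ using a summary of $z_1,\dots,z_m$ and $N$ further examples. Fix $q=2^{k_0}\ge2$ and let $h=1/q$.

**Models.** A *model* is a pair $\pi=(a,p)$, where $a\in\Theta$ is its center and $p$ is a polynomial of degree at most $\max(\ell,2)$. It *represents* the function

$$F_\pi=p+C_\infty-T_aC_\infty .$$

The algorithm stores $\pi$ but does not know $F_\pi$.

A *transfer* of $\pi$ to a point $a'$ reads $n$ fresh examples and produces the model

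$$\pi'=\Big(a',\ p+\frac1n\sum_i(T_{a'}-T_a)L(z_i,\cdot)\Big).$$

Its *error* is the polynomial

$$e=F_{\pi'}-F_\pi=\frac1n\sum_i(T_{a'}-T_a)\big(L(z_i,\cdot)-C_\infty\big).\tag{7}$$

**Table.** Divide $\Theta$ into $q^d$ cubes of side $h$. The table contains the model $(a,T_aC_m)$ for the center $a$ of each cube. It is computed with running sums. This model represents $C_m-R_a$, where

$$R_a=m^{-1/2}(Z_m-T_aZ_m).$$

**Search.** A search receives a box $B\subset\Theta$, a family of models, and a budget of $\nu\ge2$ examples. It works on copies of the models. For $j\ge1$ let

$$n_j=\begin{cases}\big\lfloor\tfrac12(2^{s-d/2}-1)\,\nu\,2^{-j(s+d/2)}\big\rfloor&\text{if }s>d/2,\\[2pt]\big\lfloor\nu\,2^{-jd}/(2\log_2\nu)\big\rfloor&\text{if }s\le d/2.\end{cases}\tag{8}$$

Let $J$ be the last index with $n_j\ge1$, or zero if there is none. In both cases $\sum_{j\le J}2^{jd}n_j\le\nu/2$.

Divide $B$ into $q^d$ congruent boxes, called roots, by cutting each side into $q$ parts. The roots are processed simultaneously, *with the same examples*, as follows.

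1. Take the model whose center is nearest to the center of the root. Transfer it to the center of the root with $\lfloor\nu/2\rfloor$ examples.
2. Halving all sides repeatedly defines a tree of boxes below the root. Traverse it depth-first down to depth $J$. On entering a box of depth $j$, transfer its parent's model to its center with $n_j$ examples. Keep only the models on the current branch.
3. At each leaf, minimize the polynomial of its model over the leaf.

The search uses at most $\nu$ examples. It returns the smallest value $v$ found over all leaves and the point $y$ where it was found. If each leaf polynomial is within $\delta$ of a continuous function $\Gamma$ on its leaf, then

$$|v-\min_B\Gamma|\le\delta,\qquad\Gamma(y)\le\min_B\Gamma+2\delta.\tag{9}$$

**Zoom.** Let $K=\lceil\alpha^{-1}\log_2N\rceil$, $r_k=2^{-k}$ and $\nu_k=\lfloor N/(7k^2)\rfloor$. The initial family of models is the table, and $x_0$ is the center of $\Theta$. For $k=1,\dots,K$, set

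$$B_k=B(x_{k-1},3r_k),\qquad B_k'=B(x_{k-1},r_k),$$

and perform the following steps. Each search has budget $\nu_k$.

1. If $k>k_0$, transfer to $x_{k-1}$ the model whose center is nearest to it, using $\nu_k$ examples. The result replaces the whole family.
2. Search the boxes $B_k$ and $\{x_{k-1}\}$, obtaining values $v_k$ and $v_k'$. Set $g_k=(v_k'-v_k)_+$ if $k\ge2$, and $g_1=0$.
3. Add the penalty $g_k|\theta-x_{k-1}|^2/r_k^2$ to every polynomial of the family.
4. Search $B_k'$, and call $x_k$ the point returned.

The output $\hat\theta$ is obtained from $x_K$ by replacing the coordinates smaller than $r_K$ by $0$, and those larger than $1-r_K$ by $1$. The zoom uses at most $4\sum_k\nu_k\le N$ examples.

Define $\varphi(\nu)=\nu^{-1/2}$ if $s>d/2$, and $\varphi(\nu)=\nu^{-s/d}\log^2\nu$ otherwise.

**Theorem 1.** *Let $q\le N\le m$, with $N$ larger than a constant that depends on $d$ and $s$. Then*

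$$\|S_m(\hat\theta)\|_2\lesssim(\log q)^{3/2}\Big(\frac{q^{1-s}}{\sqrt N}+q^{-s}\varphi(N)\Big)+\frac1N.\tag{10}$$

*Each example is evaluated at no more than $2q^d$ points. The memory is $\mathcal O(q^d\log^2m)$ bits. The table takes $\mathcal O(q^dm)$ arithmetic operations, and the zoom takes $\mathcal O(q^dN)$.*

Two lemmas control the random errors.

**Lemma 2.** *Consider $D$ transfers that use $n$ examples each and may share examples. Suppose that the endpoints of each transfer are determined before its examples are drawn, and satisfy $|a-a'|_\infty\le3\rho$. Then*

$$\Big\|\max_{\text{transfers}}\ \sup_{B(a',3\rho)}\big(|e|+\rho|\nabla e|\big)\Big\|_2\lesssim\rho^s\sqrt{\frac{\log(2D)}n}.$$

*Proof.* We have $(T_{a'}-T_a)f=T_{a'}(f-T_af)$. By (6) and (7), conditionally on the past, each quantity $\rho^{|\kappa|}\partial^\kappa e(a')$ is therefore an average of $n$ independent centered variables bounded by $c\rho^s$. By Hoeffding's inequality, its absolute value exceeds $c\rho^sx/\sqrt n$ with probability at most $2e^{-x^2}$.

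Expanding the polynomial $e$ around $a'$ bounds the supremum in the statement by $c$ times the largest of these absolute values. A union bound and an integration in $x$ finish the proof. □

**Lemma 3.** *Consider a search whose box and models are determined before its examples are drawn. Suppose that the sides of $B$ are at most $6r$, and that each point of $B$ lies in $B(a,3\rho)$ for some model center $a$, where $rh\le\rho$. Let $\Delta$ be the largest deviation, on any leaf, between the leaf polynomial and $F_\pi$, where $\pi$ is the input model from which that leaf descends. Then*

$$\|\Delta\|_2\lesssim\sqrt{\log q}\,\big(\rho^s\nu^{-1/2}+(rh)^s\varphi(\nu)\big).$$

*Moreover, each root has $\mathcal O(\nu/\log\nu)$ leaves.*

*Proof.* On a leaf with center $a'$, the difference between the leaf polynomial and $F_\pi$ is the sum of the transfer errors along the branch, minus $C_\infty-T_{a'}C_\infty$. By (6), the last term is at most $c(rh2^{-J})^s$ in absolute value.

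Apply lemma 2 with radius $\rho$ to the $q^d$ initial transfers. Apply it with radius $rh2^{-j}$ to the $q^d2^{jd}$ transfers of depth $j$. We obtain

$$\|\Delta\|_2\lesssim\sqrt{\log q}\,\Big(\frac{\rho^s}{\sqrt\nu}+(rh)^s\Big[2^{-Js}+\sum_{j=1}^J2^{-js}\sqrt{j/n_j}\Big]\Big).$$

Suppose $s>d/2$. Then $2^{J(s+d/2)}$ is of order $\nu$, so $2^{-Js}\lesssim\nu^{-1/2}$ and $2^{Jd}\lesssim\nu/\log\nu$. The sum is at most $c\nu^{-1/2}\sum_j\sqrt j\,2^{-j(s-d/2)/2}\lesssim\nu^{-1/2}$.

Suppose $s\le d/2$. Then $2^{Jd}$ is of order $\nu/\log\nu$ and $n_j\ge\frac12\,2^{(J-j)d}$. Hence $2^{-js}n_j^{-1/2}\lesssim2^{-Js}$, and the bracket is at most $c(1+J)^{3/2}2^{-Js}\lesssim\varphi(\nu)$. □

*Proof of theorem 1.* We take $N$ large enough that $K\ge2$ and $\nu_K\ge\sqrt N\ge2$.

*Step 1: the errors.* We define the functions that the zoom tries to minimize. Let $\Gamma_0=C_m$. For $k\le k_0$, let $\Gamma_k^-=\Gamma_{k-1}$. For $k>k_0$, let $\Gamma_k^-$ be the function represented by the single model after the first step of stage $k$. In both cases let

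$$\Gamma_k(\theta)=\Gamma_k^-(\theta)+g_k|\theta-x_{k-1}|^2/r_k^2.$$

The first two searches of stage $k$ have target $\Gamma_k^-$, and the third has target $\Gamma_k$. Let $\delta_k$ be the largest deviation, on any leaf of these searches, between the leaf polynomial and the target. Let

$$\eta_k=\sup_{B_k}|\nabla(\Gamma_k^--\Gamma_{k-1})|,\qquad V=\sum_{k=1}^K\Big(\eta_k+\frac{\delta_k}{r_k}\Big).$$

Lemma 3 applies at stage $k$ with $r=r_k$ and $\rho=\rho_k:=\min(h,r_k)$. When $k>k_0$, the model represents the target exactly. When $k\le k_0$, the model centered at $a$ represents the target minus $R_a$, and it is used only on roots contained in $B(a,2h)$. Since $R_a(a)=0$ and $m\ge\nu_k$, lemma 1(c) bounds this additional error by $ch^s\sqrt{\log q/\nu_k}$ in norm $\|\cdot\|_2$. In both cases,

$$\|\delta_k\|_2\lesssim\sqrt{\log q}\,\big(\rho_k^s\nu_k^{-1/2}+(r_kh)^s\varphi(\nu_k)\big).$$

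For $k\le k_0$ we have $\eta_k=0$. For $k>k_0+1$, the difference $\Gamma_k^--\Gamma_{k-1}$ is the error of a transfer over a distance at most $2r_k$. For $k=k_0+1$ it is such an error minus $R_a$, and $B_k\subset B(a,2h)$. Lemmas 2 and 1(c) therefore give $\|\eta_k\|_2\lesssim r_k^{s-1}\sqrt{\log q/\nu_k}$ for $k>k_0$.

Now $\nu_k^{-1/2}\lesssim kN^{-1/2}$ and $\varphi(\nu_k)\lesssim k\varphi(N)$. Because $s>1$, we also have $\sum_kkr_k^{s-1}\lesssim1$ and $\sum_kk\rho_k^s/r_k\lesssim k_0h^{s-1}$. Hence

$$\|V\|_2\lesssim(\log q)^{3/2}\big(q^{1-s}N^{-1/2}+q^{-s}\varphi(N)\big).\tag{11}$$

The next three steps prove that $S_m(\hat\theta)\lesssim V+1/N$ for every realization.

*Step 2: each stage is nearly optimal on its outer box.* We claim that

$$\Gamma_k(x_k)\le\Gamma_k(\theta)+4\delta_k\qquad\text{for all }\theta\in B_k.\tag{12}$$

On $B_k'$ this follows from (9). That covers $k=1$, because $B_1'=\Theta$. If $k\ge2$ and $\theta\in B_k\setminus B_k'$, the new penalty is at least $g_k$ at $\theta$ and vanishes at $x_{k-1}$. Using (9) three times,

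$$\Gamma_k(\theta)\ge v_k-\delta_k+g_k\ge v_k'-\delta_k\ge\Gamma_k(x_{k-1})-2\delta_k\ge\Gamma_k(x_k)-4\delta_k.$$

This proves (12).

The boxes $B_k$ are nested, since $|x_k-x_{k-1}|_\infty\le r_k$. For $k\ge2$, inequality (12) at stage $k-1$ therefore gives

$$g_k\le\Gamma_k^-(x_{k-1})-\min_{B_k}\Gamma_k^-+2\delta_k\le4\delta_{k-1}+3\sqrt d\,r_k\eta_k+2\delta_k.$$

Consequently

$$\sup_{B_k}|\nabla(\Gamma_k-C_m)|\le\sum_{i\le k}\Big(\eta_i+6\sqrt d\,\frac{g_i}{r_i}\Big)\lesssim V.$$

Combining this with (12), we obtain

$$C_m(x_k)\le C_m(\theta)+cVr_k\qquad\text{for all }\theta\in B_k.\tag{13}$$

*Step 3: all scales together.* Since $x_{i-1}\in B_i$, inequality (13) gives $C_m(x_i)\le C_m(x_{i-1})+cVr_i$. Summing over $i>k$ shows that (13) remains true with $x_K$ in place of $x_k$.

Given $\theta\in\Theta=B_1$, let $k$ be the last index with $\theta\in B_k$. If $k<K$, then $|\theta-x_k|_\infty>3r_{k+1}$ while $|x_K-x_k|_\infty\le2r_{k+1}$, so that $r_k\le2|\theta-x_K|$. In all cases,

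$$C_m(x_K)\le C_m(\theta)+cV\big(|\theta-x_K|+r_K\big).\tag{14}$$

*Step 4: distances below $r_K$.* Let $V'=V+r_K^\alpha\le V+1/N$. Fix $\theta\in\Theta$ and a coordinate $i$ in which $\theta-\hat\theta$ is nonzero, with sign $\sigma$. By the definition of $\hat\theta$, moving $x_K$ by $\sigma r_K$ along coordinate $i$ gives a point of $\Theta$. Apply (14) to this point and use the Hölder continuity of $\nabla C_m$. This gives $\sigma\,\partial_iC_m\ge-cV'$ throughout $B(x_K,2r_K)$.

If $|\theta-\hat\theta|_\infty\le r_K$, the segment from $\hat\theta$ to $\theta$ lies in this box. Integrating along it yields

$$C_m(\hat\theta)\le C_m(\theta)+cV'|\theta-\hat\theta|.$$

In particular $C_m(\hat\theta)\le C_m(x_K)+cV'r_K$. Together with (14), this proves the same inequality when $|\theta-\hat\theta|_\infty>r_K$. Thus $S_m(\hat\theta)\lesssim V'$, and (10) follows from (11).

*Step 5: resources.* Each example enters $q^d$ table entries or at most $q^d$ transfers. At any time $\mathcal O(q^d\log N)$ models are stored, each consisting of a bounded number of coefficients.

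Consider the minimization at a leaf. The degree and the dimension are fixed. By the Tarski–Seidenberg theorem, comparing the minima of a polynomial on two boxes amounts to evaluating a fixed Boolean combination of polynomial inequalities in the coefficients and the corners. Bisection therefore locates a minimizer within $N^{-A}$ in $\mathcal O(\log N)$ operations, for any fixed $A$. By lemma 3 and $\nu_k\ge\sqrt N$, there are $\mathcal O(q^dN/\log N)$ leaves in all. This gives the operation count.

It remains to account for finite precision. By (6), the quantities $\delta_k$ and $\eta_k$ are bounded by a constant, and hence so is $g_k$. All model coefficients are thus bounded by a power of $N$. Round the Taylor coefficients, their averages and the outputs of the searches to dyadic numbers with precision of order $N^{-A}$, keeping $x_k$ in $B_k'$. The penalties and the box centers are then exactly representable, and every stored number has $\mathcal O(\log m)$ bits.

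Rounding adds a polynomial with coefficients $\mathcal O(N^{-A})$ to each $R_a$ and to each transfer error. With the inexact minimizations, it adds $\mathcal O(N^{c-A})$ to the tolerances in (9). Absorb these terms into $\delta_k$ and $\eta_k$. Steps 2 to 4 are unchanged, and $V$ increases by $\mathcal O(1/N)$ when $A$ is a large enough constant. □

### A.4 Convergence speed

We now remove the need to know the number of examples.

**Theorem 2.** *Let $s>1$ and let $M$ be as in (5). There is an on-line algorithm, depending only on $d$, $s$ and $M$, such that*

$$\lim_{t\to\infty}\ \sup\ t\,\mathbf E\,S_t(\theta_t)^2=0,$$

*where the supremum ranges over all the losses and distributions of section A.2. At time $t$ it performs $\mathcal O(M(t))$ evaluations and stores $\mathcal O(M(t)\log^2t)$ bits. Up to time $t$ it performs $\mathcal O(tM(t))$ arithmetic operations.*

*Proof.* For each large $j$ we choose a power of two $q_j$ and an integer $w_j$. The sequence $w_j$ is nondecreasing and unbounded, with $2\le w_j\le\log_2j$. Let $N_j=2^{j-w_j}$. Table number $j$ has resolution $q_j$ and accumulates the examples from time $N_j+1$ to time $2^{j+1}$.

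Let $\tau$ be a multiple of $N_j$ in $[2^j,2^{j+1})$. Copy table $j$ at time $\tau-N_j$, and run the zoom on this copy with the next $N_j$ examples. Its output is $\theta_t$ for $\tau\le t<\tau+N_j$. The finitely many earlier outputs are arbitrary.

The copy summarizes $m=\tau-2N_j\ge N_j$ examples, and $2N_j\le t-m\le3N_j$. Let $C'$ be the average loss on these $m$ examples, and $C''$ the average on the other $t-m$. Then

$$C_t-C'=\frac{t-m}t\,(C''-C'),$$

so lemma 1(a) gives $\|\operatorname{Lip}(C_t-C')\|_2\lesssim\sqrt{N_j}/t$. The slopes of $C_t$ and $C'$ differ by at most this Lipschitz constant. Theorem 1, applied to $C'$, yields

$$\sqrt t\,\|S_t(\theta_t)\|_2\lesssim2^{-w_j/2}+2^{w_j-j/2}+2^{w_j/2}(\log q_j)^{3/2}\Big[q_j^{1-s}+q_j^{-s}\sqrt{N_j}\,\varphi(N_j)\Big].\tag{15}$$

The first two terms tend to zero.

Table $j$ is active at time $t$ only if $N_j<t\le2^{j+1}$. This forces $j\le2\log_2t$, and leaves at most $w+2$ values of $j$, where $w=w_{\lfloor2\log_2t\rfloor}$. Each table runs at most one zoom at a time.

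If $s>d/2$, take $q_j=2^{\lceil w_j/(s-1)\rceil}$. The last term of (15) is $\mathcal O(w_j^{3/2}2^{-w_j/2})$. The sum of $q_j^d$ over the active tables is $\mathcal O(w\,2^{dw/(s-1)})$, which is $\mathcal O(M(t))$ when $w_j$ grows slowly enough.

If $s\le d/2$, take $w_j=\lfloor\log_2j\rfloor$. Let $q_j$ be the smallest power of two for which both terms in the bracket are at most $j^{-3}$. Then $q_j^d\lesssim j^cN_j^{d/(2s)-1}$, and the last term of (15) is $\mathcal O(1/j)$. Since $N_j<t$ for the active tables, the sum of their $q_j^d$ is $\mathcal O(t^{d/(2s)-1}\log^ct)$.

In both cases $q_j\le N_j$ for large $j$, as theorem 1 requires. The resource bounds follow from those of theorem 1. □

The next theorem translates the slope into distances between parameters.

**Theorem 3.** *Fix a loss and a distribution as in section A.2. Suppose that $\mathbf E\,S_t(\theta_t)^2=o(1/t)$, and let $\theta_t^*$ be any measurable global minimizer of $C_t$.*

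i) *If $\operatorname{Var}\big(L(z,\theta)-L(z,\theta')\big)>0$ for all distinct global minimizers $\theta,\theta'$ of $C_\infty$, then $\theta_t-\theta_t^*=o_p(1)$.*

ii) *Suppose that $C_\infty$ has a unique global minimizer $\theta^*$ and that $\mathcal G=\operatorname{Cov}\nabla L(z,\theta^*)$ is invertible. For every deterministic sequence $a_t>0$,*

$$\theta_t^*-\theta^*=\mathcal O_p(a_t)\quad\Longrightarrow\quad\theta_t-\theta_t^*=o_p(a_t).$$

iii) *Suppose that $C_\infty$ has a unique global minimizer $\theta^*$, interior to $\Theta$, and that $\nabla C_\infty$ is differentiable at $\theta^*$ with positive definite derivative $\mathcal H$. Then $\mathbf E|\theta_t-\theta_t^*|^2=o(1/t)$, and (2) holds.*

*Proof.* Let $\varepsilon_t=\sqrt t\,S_t(\theta_t)$, and let $x_t$ stand for either $\theta_t$ or $\theta_t^*$. For every $y\in\Theta$,

$$\sqrt t\,\big(C_\infty(x_t)-C_\infty(y)\big)+Z_t(x_t)-Z_t(y)\le\varepsilon_t|x_t-y|.\tag{16}$$

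Let $\Theta^*$ be the set of global minimizers of $C_\infty$. Taking $y\in\Theta^*$ gives

$$\sqrt t\,\big(C_\infty(x_t)-\min C_\infty\big)\le(\varepsilon_t+\operatorname{Lip}Z_t)\operatorname{dist}(x_t,\Theta^*).\tag{17}$$

By lemma 1(a) and compactness, $\operatorname{dist}(x_t,\Theta^*)\to0$ in probability.

*Part (i).* By the central limit theorem, lemma 1(a) and the Arzelà–Ascoli theorem, $Z_t$ converges in law, for the uniform norm, to a continuous Gaussian process. Let $(Z,X,X^*)$ be any subsequential limit in law of $(Z_t,\theta_t,\theta_t^*)$. Both $X$ and $X^*$ belong to $\Theta^*$.

By (16), $Z_t(x_t)\le\min_{\Theta^*}Z_t+\sqrt d\,\varepsilon_t$. Hence $X$ and $X^*$ both minimize $Z$ on $\Theta^*$. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimizer (Kim and Pollard, 1990, lemma 2.6). Therefore $X=X^*$.

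*Part (ii).* Translate the coordinates so that $\theta^*=0$, and let $\xi_t=-\nabla Z_t(0)$. This vector converges in law to a Gaussian with covariance $\mathcal G$. For $\zeta\in\mathbb R^d$, define the deterministic convex function

$$\phi_t(\zeta)=\frac1{a_t}\max_{y\in\Theta}\Big[\zeta\cdot y-\sqrt t\,\big(C_\infty(y)-C_\infty(0)\big)\Big].$$

Let $y_t(\zeta)$ attain the maximum, and set $u_t(\zeta)=y_t(\zeta)/a_t$. Then $u_t(\zeta)$ is a subgradient of $\phi_t$ at $\zeta$, and $0\le\phi_t(\zeta)\le\zeta\cdot u_t(\zeta)$. Since the minimizer is unique, $y_t(\zeta)\to0$.

Take $y=y_t(\zeta)$ in (16). The optimality of $y$ gives $\sqrt t\,(C_\infty(x_t)-C_\infty(y))\ge\zeta\cdot(x_t-y)$. Lemma 1(b) gives $Z_t(x_t)-Z_t(y)=-\xi_t\cdot(x_t-y)+o_p(1)|x_t-y|$. With $U_t=x_t/a_t$, we obtain for each fixed $\zeta$

$$(\zeta-\xi_t)\cdot\big(U_t-u_t(\zeta)\big)\le o_p(1)\,|U_t-u_t(\zeta)|.\tag{18}$$

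We first show that $u_t(\zeta)$ is bounded. Otherwise, along a subsequence, its norm tends to infinity and its direction tends to a unit vector $v$. Apply (18) to the tight sequence $U_t=\theta_t^*/a_t$ and divide by $|u_t(\zeta)|$. This gives $(\xi_t-\zeta)\cdot v\le o_p(1)$, which is impossible because $\mathcal G$ is invertible.

We next show that $U_t=\theta_t/a_t$ is tight. Fix $R>0$ and consider the $2d$ vectors $\zeta$ of length $3R\sqrt d$ along the coordinate axes. One of them satisfies $\zeta\cdot U_t\ge3R|U_t|$. Suppose that $|\xi_t|\le R$ and that the $2d$ corresponding terms $o_p(1)$ are at most $R$. Then (18) gives $R|U_t|\le(|\zeta|+2R)|u_t(\zeta)|$, which is bounded. For large $R$ and $t$, this event has probability arbitrarily close to one.

The convex functions $\phi_t$ are pointwise bounded. Every subsequence therefore has a further subsequence along which:

- $\phi_t$ converges pointwise to a finite convex function $\phi$ (Rockafellar, 1970, theorem 10.9);
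- $u_t(\zeta)$ converges to some $u(\zeta)\in\partial\phi(\zeta)$ for every rational $\zeta$;
- $(\xi_t,\theta_t/a_t,\theta_t^*/a_t)$ converges in law to some $(\xi,U,U^*)$.

By (18), almost surely $(\zeta-\xi)\cdot(U-u(\zeta))\le0$ for all rational $\zeta$. A finite convex function is differentiable almost everywhere, and its subgradients converge to the gradient as one approaches a point of differentiability (Rockafellar, 1970, sections 24 and 25). Since $\xi$ has a density, it is almost surely such a point.

Let rational vectors $\zeta$ tend to $\xi$ with limiting direction $v$. We get $v\cdot(U-\nabla\phi(\xi))\le0$ for every unit vector $v$, so $U=\nabla\phi(\xi)$. The same argument applies to $U^*$. Hence $U=U^*$, which proves (ii).

*Part (iii).* The assumptions and compactness give a constant $\mu>0$ such that $C_\infty(\theta)-C_\infty(\theta^*)\ge\mu|\theta-\theta^*|^2$ on $\Theta$. By (17),

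$$\sqrt t\,|x_t-\theta^*|\le(\varepsilon_t+\operatorname{Lip}Z_t)/\mu .$$

The square of the right hand side is uniformly integrable, by lemma 1(a) and because $\|\varepsilon_t\|_2\to0$.

With probability tending to one, $x_t$ is interior, and then $\sqrt t\,|\nabla C_t(x_t)|\le\varepsilon_t$. Expanding $\nabla C_\infty$ at $\theta^*$ and using lemma 1(b), we find

$$\sqrt t\,(x_t-\theta^*)+\mathcal H^{-1}\nabla Z_t(\theta^*)=o_p(1).$$

By uniform integrability this convergence also holds in mean square, for both choices of $x_t$. Finally, $\mathbf E|\mathcal H^{-1}\nabla Z_t(\theta^*)|^2=\mathbf{tr}(\mathcal H^{-1}\mathcal G\mathcal H^{-1})$. □

### A.5 Complexity of global on-line learning

Let $b(t)\ge1$ be a nondecreasing integer sequence. An algorithm *with $b(t)$ bits* holds a state in $\{0,1\}^{b(t)}$ at time $t$. The new state is an arbitrary randomized function of $t$, the previous state and $z_t$. The output $\theta_t$ is a randomized function of $t$ and the state. The algorithm may know the loss.

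**Theorem 4.** *Let $1<s<d/2$ and $b(t)=o(t^{d/(2s)-1})$. There are a loss as in section A.2 and times $t_1<t_2<\cdots$ with the following property. For every algorithm with $b(t)$ bits, there is a distribution under which*

$$\mathbf P\Big\{C_\infty(\theta_{t_i})-\min C_\infty\ge\frac i{\sqrt{t_i}}\Big\}\ge\frac12\qquad\text{for all }i.$$

*In particular $S_t(\theta_t)$ is not $\mathcal O_p(t^{-1/2})$. By contrast, the excess expected cost of $\theta_t^*$ is $\mathcal O_p(t^{-1/2})$.*

We use the following published result.

**Lemma 4** (Shamir, 2014, theorem 2). *Let $D>1$ and $0<\beta\le1/4$. Under $\mathbf P_j$, an observation consists of $D$ independent signs. All are fair except the $j$-th, which equals $+1$ with probability $\frac12+\beta$. Suppose that a randomized algorithm reads $t$ independent observations one at a time, keeps $b$ bits, and outputs a guess $\hat\jmath$. Then, for some $j$,*

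$$\mathbf P_j\{\hat\jmath=j\}\le\frac3D+21\sqrt{\frac{t\beta^2b}D}.$$

*Proof of theorem 4.* Choose a smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$, equal to one on $[\frac14,\frac34]^d$. For a half-open dyadic cube $Q$, let $\psi_Q$ be its copy rescaled to $Q$. We call the image of $[\frac14,\frac34]^d$ the *plateau* of $Q$. The supports of the bumps of a given size are disjoint. There is thus a constant $c_1>0$ such that $c_1h^s\sum_Q\pm\psi_Q\in\mathcal F_s$ for every dyadic side $h$ and all choices of signs.

We define the scales by induction, starting from $h_0=t_0=1$. Let $\beta_i=2^{-i-3}/t_{i-1}$. Given $t_i$, let $h_i$ be the largest power of $1/2$ such that

$$D_i:=\Big(\frac{h_{i-1}}{2h_i}\Big)^d\ge1000\,t_i\,b(t_i).$$

This forces $h_i\le h_{i-1}/4$. Set $\Delta_i=2c_1\beta_i2^{-i}h_i^s$. Up to a positive factor that does not depend on $t_i$, the quantity $\sqrt{t_i}\,\Delta_i$ is at least

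$$\big(t_i^{d/(2s)-1}/b(t_i)\big)^{s/d}.$$

We can therefore choose $t_i>t_{i-1}$ so that $\sqrt{t_i}\,\Delta_i\ge i$.

An example consists of one sign $z_Q$ for each dyadic cube whose side is one of $h_1,h_2,\dots$. The loss is

$$L(z,\theta)=-c_1\sum_{i\ge1}2^{-i}h_i^s\sum_{Q\text{ of side }h_i}z_Q\,\psi_Q(\theta),$$

which belongs to $\mathcal F_s$.

Let $Q_0=\Theta$, and let $Q_i$ be one of the $D_i$ cubes of side $h_i$ that tile the plateau of $Q_{i-1}$. Draw the signs independently, all fair except that $\mathbf P\{z_{Q_i}=1\}=\frac12+\beta_i$ for each $i\ge1$. Then $C_\infty=-\sum_i\Delta_i\psi_{Q_i}$. The plateaus are nested compact sets, so all the $\psi_{Q_i}$ equal one at some common point. Hence $C_\infty(\theta)-\min C_\infty\ge\Delta_i$ whenever $\theta\notin Q_i$.

Now fix an algorithm, and suppose that $Q_1,\dots,Q_{i-1}$ have been chosen. Consider the $D_i$ distributions in which only these cubes and one candidate $Q_i$ are biased. The signs that do not belong to candidates have the same law in all of them, so we may treat these signs as internal randomness. Take as a guess the candidate that contains $\theta_{t_i}$, or an arbitrary one if there is none. Lemma 4 provides a choice of $Q_i$ for which $\theta_{t_i}\in Q_i$ has probability at most $1/4$.

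Adding the biases of all the later cubes changes the law of the first $t_i$ examples by at most $t_i\sum_{k>i}\beta_k\le1/4$ in total variation. Under the final distribution we thus have $\mathbf P\{\theta_{t_i}\notin Q_i\}\ge1/2$ for all $i$. The last two assertions follow from (17), with $\varepsilon_t=0$ for the batch solution, and from lemma 1(a). □

Our last result shows that $M(t)$ must tend to infinity, however smooth the loss may be.

**Theorem 5.** *For all $d$, $s>1$ and $k\ge1$, there are a loss and a distribution as in section A.2 with the following property. Every algorithm that accesses each example only through at most $k$ evaluations satisfies $\liminf_t t\,\mathbf E\,S_t(\theta_t)^2>0$, whatever its memory.*

*Proof.* Take smooth functions $\psi_0,\dots,\psi_k$ with disjoint supports, with values in $[0,1]$ and maximum one. Let $L(z,\cdot)=\lambda\sum_iz^{(i)}\psi_i$, where the $z^{(i)}$ are independent fair signs and $\lambda>0$ is small enough that $L(z,\cdot)\in\mathcal F_s$. An evaluation depends on at most one sign, which we reveal to the algorithm.

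Write $tC_t=\lambda\sum_i(A_i+A_i')\psi_i$, where $A_i$ sums the revealed signs of index $i$ and $A_i'$ sums the hidden ones. Conditionally on the algorithm's observations and internal randomness, the hidden signs are independent and fair. In particular $\mathbf EA_i^2+\mathbf EA_i'^2=t$.

Some index $j$ has at least $t/(k+1)$ hidden signs, and some point $y$ satisfies $|\psi_j(\theta_t)-\psi_j(y)|\ge1/2$. Both can be chosen from what the algorithm knows. By Markov's inequality, with probability at least $1/2$,

$$\sum_i|A_i|+\sum_{i\ne j}|A_i'|\le4(k+1)\sqrt t.$$

Condition also on the $A_i'$ with $i\ne j$. By the central limit theorem, for large $t$ and with probability bounded away from zero, $A_j'$ has the sign of $\psi_j(\theta_t)-\psi_j(y)$ and $|A_j'|\ge10(k+1)\sqrt t$. When both events occur, $C_t(\theta_t)-C_t(y)\ge\lambda/\sqrt t$, and hence $S_t(\theta_t)\ge\lambda/\sqrt{dt}$. □

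## References

Allen-Zhu, Z. (2018). How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD. In *Advances in Neural Information Processing Systems 31*.

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, second edition. Birkhäuser.

Borwein, J. M. and Preiss, D. (1987). A Smooth Variational Principle with Applications to Subdifferentiability and to Differentiability of Convex Functions. *Transactions of the American Mathematical Society*, 303:517–527.

Bottou, L. and Le Cun, Y. (2005). On-line Learning for Very Large Data Sets. *Applied Stochastic Models in Business and Industry*, 21(2):137–151.

Davis, D., Drusvyatskiy, D., and Jiang, L. (2024). Asymptotic Normality and Optimality in Nonsmooth Stochastic Approximation. *Annals of Statistics*, 52. arXiv:2301.06632.

Dereich, S. and Kassing, S. (2023). Central Limit Theorems for Stochastic Gradient Descent with Averaging for Stable Manifolds. *Electronic Journal of Probability*, 28.

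Ekeland, I. (1974). On the Variational Principle. *Journal of Mathematical Analysis and Applications*, 47:324–353.

Fabian, V. (1978). On Asymptotically Efficient Recursive Estimation. *Annals of Statistics*, 6(4):854–866.

Frostig, R., Ge, R., Kakade, S. M., and Sidford, A. (2015). Competing with the Empirical Risk Minimizer in a Single Pass. In *Conference on Learning Theory*.

Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo Complexity of Parametric Integration. *Journal of Complexity*, 15:317–341.

Huggins, J. H., Adams, R. P., and Broderick, T. (2017). PASS-GLM: Polynomial Approximate Sufficient Statistics for Scalable Bayesian GLM Inference. In *Advances in Neural Information Processing Systems 30*.

Jiang, L. and Pananjady, A. (2026). Instance-Optimal Stochastic Convex Optimization: Can We Improve upon Sample-Average and Robust Stochastic Approximation? arXiv:2603.25657.

Kim, J. and Pollard, D. (1990). Cube Root Asymptotics. *Annals of Statistics*, 18:191–219.

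Li, C. J., Mou, W., Wainwright, M. J., and Jordan, M. I. (2022). ROOT-SGD: Sharp Nonasymptotics and Asymptotic Efficiency in a Single Algorithm. In *Conference on Learning Theory*. arXiv:2008.12690.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of Stochastic Approximation by Averaging. *SIAM Journal on Control and Optimization*, 30:838–855.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Ruppert, D. (1988). Efficient Estimations from a Slowly Convergent Robbins–Monro Process. Technical report, Cornell University.

Sakrison, D. J. (1965). Efficient Recursive Estimation; Application to Estimating the Parameters of a Covariance Function. *International Journal of Engineering Science*, 3:461–483.

Shamir, O. (2014). Fundamental Limits of Online and Distributed Algorithms for Statistical Learning and Estimation. In *Advances in Neural Information Processing Systems 27*. arXiv:1311.3494.

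Sharifnassab, A., Salehkaleybar, S., and Golestani, S. J. (2021). Order Optimal Bounds for One-Shot Federated Learning over non-Convex Loss Functions. arXiv:2108.08677.

Sheshukova, M., Belomestny, D., Durmus, A., Moulines, E., Naumov, A., and Samsonov, S. (2025). Nonasymptotic Analysis of Stochastic Gradient Descent with the Richardson–Romberg Extrapolation. In *International Conference on Learning Representations*. arXiv:2410.05106.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhu, X. and Huang, Z. (2025). Lipschitz Bandits in Optimal Space. In *International Conference on Learning Representations*.
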